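# A Short Proof of Mariconda's Generalization of the Cellina–Colombo Theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of Mariconda's criterion for the existence of a minimum of $\int_0^T L(t,x(t),x'(t))\,dt$ with fixed endpoints, where $L$ is a Carathéodory function, concave in $x$ and satisfying a growth condition from below. The proof needs no measurable selection theorem, no integration by parts and no relaxation theorem.

## INTRODUCTION

We deal with the problem (P) of minimizing

$$I(x)=\int_0^T L(t,x(t),x'(t))\,dt$$

over the arcs $x\in W^{1,p}([0,T],\mathbb R^n)$, $1\le p<\infty$, with $x(0)=a$, $x(T)=b$ and $x'(t)\in\Phi(t)$ a.e. The integrand is concave in $x$ and need not be convex in $x'$.

Under growth assumptions, Cellina and Colombo [2] proved existence for $L=g(t,x)+h(t,x')$. Mariconda [7, Theorem 3] removed the splitting. He showed that (P) is solvable exactly when the relaxed problem has a solution whose velocities share a subgradient of $-L$ with respect to $x$, which is condition (C) below. Balder [1] developed another approach to existence under concavity, based on extreme points of sets of relaxed controls.

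The sufficiency proof in [7] follows [2]. It constructs an integrable selection of the common subgradients. It then applies an extension of Liapunov's theorem to the velocity, the cost and a term containing the primitive of that selection, and ends with an integration by parts. The necessity rests on a relaxation theorem quoted from [4].

Our observation is that, for the sufficiency, only the endpoint has to be matched. Suppose that an admissible arc $y$ uses only velocities to which the relaxed solution gives weight at least $\varepsilon>0$. Removing the fraction $\varepsilon$ of $y$ from the relaxed solution leaves another relaxed arc. By (C), this splitting does not increase the average cost. Neither part can cost less than the minimum, so $y$ is optimal. The subgradient cancels at each fixed $t$ and is never integrated. The model for this argument is the familiar fact that a concave function with a minimum in the relative interior of a convex set is constant there [9, Theorem 32.1].

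Lemma 1 provides such an arc $y$, and it also gives the necessity directly. It relies on Liapunov's theorem for a single integrable function, whose proof we include.

## ASSUMPTIONS AND PRELIMINARY RESULTS

An arc satisfying the constraints of (P) is called *admissible*. We work under the following hypothesis.

**Hypothesis (H₀).** The map $\Phi$ takes values in the subsets of $\mathbb R^n$, and there is at least one admissible arc. The function $L:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ is Carathéodory, and there are $\alpha\in L^1$, $\beta\ge0$, $\gamma>0$ such that, for a.e. $t$ and all $x,\xi$,

$$L(t,x,\xi)\ge\alpha(t)-\beta|x|^p+\gamma|\xi|^p. \tag{1}$$

Hypothesis (H) of [7] implies (H₀). For $p>1$ it contains (1). For $p=1$ it has a monotone superlinear term $\psi(|\xi|)$ in place of $\gamma|\xi|$, and $\psi(r)\ge r-c$ for some constant $c$.

Put $m=n+1$. By *weights* we mean measurable functions $\lambda_1,\dots,\lambda_m\ge0$ with sum $1$. A *relaxed arc* is a triple $(x,\lambda,v)$, where $\lambda=(\lambda_i)$ are weights, $v=(v_i)$ are measurable functions with $v_i(t)\in\Phi(t)$ a.e., and

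$$x\in W^{1,p},\qquad x(0)=a,\qquad x(T)=b,\qquad x'=\sum_i\lambda_iv_i\quad\text{a.e.}$$

The relaxed problem (PR′) is to minimize over all relaxed arcs

$$J(x,\lambda,v)=\int_0^T\sum_i\lambda_i(t)\,L(t,x(t),v_i(t))\,dt.$$

Each admissible arc $x$ is a relaxed arc of the same cost, with all $v_i=x'$. Hence $\inf(\mathrm{PR}')\le\inf(\mathrm P)$. By (1), the integrands of $I$ and $J$ are bounded below by integrable functions, and

$$J(x,\lambda,v)<\infty\quad\Longrightarrow\quad\sum_i\lambda_i\big(|v_i|^p+|L(\cdot,x,v_i)|\big)\in L^1. \tag{2}$$

In the rest of this section, $S$ is a compact interval.

**Theorem 1** (Liapunov [5]). *If $f\in L^1(S,\mathbb R^d)$ and $\theta\in[0,1]$, then $\int_Ef=\theta\int_Sf$ for some measurable $E\subset S$.*

*Proof* (Lindenstrauss [6]). The set of $w\in L^\infty(S)$ with $0\le w\le1$ and $\int wf=\theta\int f$ is nonempty, convex and weak\* compact. By the Krein–Milman theorem it has an extreme point $w$. Suppose that $D=\{\eta\le w\le1-\eta\}$ has positive measure for some $\eta>0$. Since $L^\infty(D)$ is infinite dimensional, there is $h\ne0$, vanishing off $D$, with $|h|\le\eta$ and $\int hf=0$. Then $w\pm h$ both belong to the set, which is impossible. So $w$ is a characteristic function. ∎

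Given weights $\lambda$ on $S$, call a measurable map $\sigma:S\to\{1,\dots,m\}$ *heavy* if there is $\varepsilon\in(0,1)$ such that $\lambda_{\sigma(t)}(t)\ge\varepsilon$ a.e. For measurable $f_1,\dots,f_m:S\to\mathbb R^d$, write $f_\sigma(t)=f_{\sigma(t)}(t)$. If $\sigma$ is heavy, then

$$|f_\sigma|^r\le\varepsilon^{-1}\sum_i\lambda_i|f_i|^r\quad\text{a.e., for each } r\ge1. \tag{3}$$

Without the word "heavy", the next lemma is the purification principle of Dvoretzky, Wald and Wolfowitz [3], in the form used in [7, Theorem 2]. The method of proof, convexity followed by separation, is standard for integrals of set-valued maps (see [8]).

**Lemma 1.** *If $\sum_i\lambda_i|f_i|\in L^1(S)$, there is a heavy $\sigma$ with $\int_Sf_\sigma=\int_S\sum_i\lambda_if_i$.*

*Proof.* Subtracting $\sum_j\lambda_jf_j$ from every $f_i$, we may assume that $\sum_i\lambda_if_i=0$. By (3) we can define

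$$R=\Big\{\int_Sf_\sigma:\ \sigma\text{ heavy}\Big\}.$$

This set is nonempty, since the largest weight is at least $1/m$. If $\sigma$ and $\tau$ are heavy, so is the map equal to $\sigma$ on a measurable set $E$ and to $\tau$ elsewhere. Theorem 1, applied to $f_\sigma-f_\tau$, therefore shows that $R$ is convex.

Suppose that $0\notin R$. Separating $0$ from $R$ within the linear span of $R$, we obtain a vector $e$ such that $\int\langle e,f_\sigma\rangle\le0$ for all heavy $\sigma$, with strict inequality for some heavy $\tau$. For $k\ge m$, let $\sigma_k(t)$ be the first index that maximizes $\langle e,f_i(t)\rangle$ among those with $\lambda_i(t)\ge1/k$. Each $\sigma_k$ is heavy, and the integrable functions $\langle e,f_{\sigma_k}\rangle$ increase to

$$M(t)=\max\{\langle e,f_i(t)\rangle:\ \lambda_i(t)>0\}.$$

Thus $\int M\le0$, by monotone convergence. But $M(t)$ is the largest of finitely many numbers with weighted mean zero. Hence $M\ge0$, and $M>0$ a.e. on the set where $\langle e,f_\tau\rangle<0$. That set has positive measure, a contradiction. ∎

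## MAIN RESULT

We write $\partial_x$ for the subdifferential of convex analysis in the variable $x$.

**Theorem 2** (Mariconda [7, Theorem 3]). *Assume* (H₀), *and let $x\mapsto L(t,x,\xi)$ be concave for a.e. $t$ and every $\xi$. Then* (P) *has a solution if and only if* (PR′) *has a solution $(x,\lambda,v)$ such that*

$$\bigcap_{i=1}^{m}\partial_x(-L)(t,x(t),v_i(t))\ne\emptyset\quad\text{for a.e. }t. \tag{C}$$

*Proof. Necessity.* A solution of (P), viewed as a relaxed arc with all $v_i$ equal, satisfies (C), because a finite convex function has a subgradient at every point. To see that it solves (PR′), it suffices to show that $\inf(\mathrm P)\le J(x,\lambda,v)$ for every relaxed arc of finite cost.

Fix $\eta>0$. By (2), we can divide $[0,T]$ into finitely many intervals, on each of which $\int\sum_i\lambda_i|v_i-x'|\le\eta$. Apply Lemma 1 on each interval to

$$f_i=\big(v_i,\ |v_i-x'|,\ L(\cdot,x,v_i)\big).$$

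Together the resulting maps form a heavy $\sigma$ on $[0,T]$. Put $y(t)=a+\int_0^tv_\sigma$, which is in $W^{1,p}$ by (2) and (3). The three components of $f_i$ give, in turn, that $y=x$ at the division points (so $y$ is admissible), that $\|y-x\|_\infty\le\eta$, and that

$$\int_0^TL(t,x,y')\,dt=J(x,\lambda,v).$$

Let $z=x+(x-y)/\eta$. Then $(1+\eta)x=y+\eta z$ and $|z|\le\|x\|_\infty+1$. With $\kappa=\alpha-\beta(\|x\|_\infty+1)^p$, concavity and (1) give

$$(1+\eta)L(t,x,y')\ \ge\ L(t,y,y')+\eta L(t,z,y')\ \ge\ L(t,y,y')+\eta\kappa(t).$$

Therefore $\inf(\mathrm P)\le I(y)\le(1+\eta)J(x,\lambda,v)-\eta\int_0^T\kappa$, and we let $\eta\to0$.

*Sufficiency.* Let $(x,\lambda,v)$ solve (PR′) and satisfy (C). We may assume that its cost is finite, since otherwise all admissible arcs have the same cost $+\infty$. Lemma 1, with $f_i=v_i$, gives $\sigma$ and $\varepsilon\in(0,1)$ such that $\lambda_\sigma\ge\varepsilon$ a.e. and $\int_0^Tv_\sigma=b-a$. By (2) and (3), the arc $y(t)=a+\int_0^tv_\sigma$ is admissible. Define $z$ and $\mu$ by

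$$x=\varepsilon y+(1-\varepsilon)z,\qquad\lambda_i=\varepsilon\chi_{\{\sigma=i\}}+(1-\varepsilon)\mu_i. \tag{4}$$

Since $\lambda_\sigma\ge\varepsilon$, the $\mu_i$ are weights, and so $(z,\mu,v)$ is a relaxed arc.

Fix $t$ and a vector $\delta$ in the intersection (C). Omitting the argument $t$ from the arcs, we have

$$L(t,y,v_\sigma)\le L(t,x,v_\sigma)-\langle\delta,y-x\rangle,\qquad L(t,z,v_i)\le L(t,x,v_i)-\langle\delta,z-x\rangle.$$

Multiply the first inequality by $\varepsilon$, the others by $(1-\varepsilon)\mu_i$, and add. By (4) the terms containing $\delta$ cancel, leaving

$$\varepsilon L(t,y,y')+(1-\varepsilon)\sum_i\mu_iL(t,z,v_i)\le\sum_i\lambda_iL(t,x,v_i).$$

This holds for a.e. $t$, so

$$\varepsilon I(y)+(1-\varepsilon)J(z,\mu,v)\le J(x,\lambda,v).$$

By minimality, $J(z,\mu,v)\ge J(x,\lambda,v)$. Hence $I(y)\le J(x,\lambda,v)\le\inf(\mathrm P)$, and $y$ solves (P). ∎

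**Remark.** The sufficiency proof shows that, for a solution of (PR′) satisfying (C), *every* admissible arc with $y'=v_\sigma$ and $\sigma$ heavy solves (P). In particular, if all the weights are bounded away from zero, every admissible arc with $y'(t)\in\{v_1(t),\dots,v_m(t)\}$ a.e. is a solution.

As in [7], the case of a split integrand follows at once.

**Corollary.** *Assume* (H₀), *with $L(t,x,\xi)=g(t,x)+h(t,\xi)$ and $g(t,\cdot)$ concave for a.e. $t$. If* (PR′) *has a solution, then so does* (P).

*Proof.* All the sets in (C) equal $\partial_x(-g)(t,x(t))$, which is nonempty. ∎

Under the stronger Hypothesis (H) of [7], the solvability of (PR′) is a classical consequence of the direct method [4, Chap. IX]. Combined with that fact, which is not used in Theorem 2, the Corollary gives the Cellina–Colombo theorem as stated in [7, Theorem 4].
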